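# The Exact Detection Boundary for Many Predetermined Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the overall significance of $p$ regressors can be tested in an autoregressive model if the regressors are only predetermined and may respond to past shocks in any way. We assume homoskedastic martingale difference errors with bounded kurtosis, $p\to\infty$ with $p/n\to c<\infty$, normalized regressors, and a signal asymptotically orthogonal to the autoregressors. Under strict exogeneity, free alternatives are known to be detectable at a population $R^2$ of order $\sqrt p/n$. Under feedback the minimax boundary is $R^2=p/n$, with constant one. Above it, a test based on recursive forecast errors is consistent under every feedback mechanism. Below it, no test has worst-case power exceeding its size. For alternatives that are not free, the sharp boundary is the root of an explicit equation in $c$ and the Rayleigh quotient of the coefficient vector. When $c\ge1$, free alternatives of any fixed strength can be undetectable.

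**Keywords:** High-dimensional linear model; weak exogeneity; free alternatives; minimax testing

**JEL classification:** C12, C22, C55

## 1 Introduction

Many weak predictors can be detected long before their coefficients can be estimated. With $p$ strictly exogenous regressors and $n$ observations, estimation needs a signal-to-noise ratio of order $p/n$, whereas testing needs only $\sqrt p/n$; see Baraud (2002) and Ingster et al. (2010). The quadratic tests of Goeman et al. (2006) and Zhong and Chen (2011) exploit this gap.

He, Jaidee and Gao (2020, 2023) brought these tests to macroeconomic time series. They study *free* alternatives, whose direction is unrelated to the eigenvectors of the sample covariance matrix. They show that an unweighted quadratic test is optimal within a spectral class and has power at the rate $\sqrt p/n$, even when $p>n$. Their 2020 paper requires the tested regressors to be strictly exogenous and leaves weaker conditions for future work. The restriction matters, since interest rates and asset prices respond to past shocks in the series they are used to predict.

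Feedback is known to harm estimation. Lai and Wei (1982) showed that least squares can be inconsistent under it, and Mikusheva and Sølvsten (2023) found a first-order bias with many regressors. Khamaru et al. (2021) and Lattimore (2023) proved that a single coefficient or linear functional becomes harder to estimate by a dimension-dependent factor; see also Lin et al. (2023). Self-normalized bounds (Abbasi-Yadkori et al., 2011) give tests that are valid under feedback and work at the rate $p/n$, up to constants and logarithms. To our knowledge, the detection boundary has not been determined.

We determine it with its exact constant. Let the errors be homoskedastic martingale differences, let the regressors have average second moment at most one, and let the signal be asymptotically orthogonal to the autoregressors. Let $\eta\in(0,1]$ be a lower bound for $\beta^TS_n\beta/\|\beta\|^2$, where $S_n$ is the sample second moment matrix. If $p\to\infty$ and $p/n\to c<1$, the critical signal-to-noise ratio is $u_*p/n$, where $u_*\ge1/(1-c)$ solves
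$$
\{(1-c)(1+cu_*)\}^{1/c}=\frac{1-c}{2-c}\Big(1+\frac{u_*}{\eta}\Big).
$$
Free alternatives have $\eta=1$, and the equation then reduces to
$$
R^2=p/n .
$$
Thus the true $R^2$ must exceed the spurious $R^2$ that $p$ irrelevant exogenous regressors would produce. In the worst case over feedback, testing loses its entire rate advantage over estimation.

The free case has a simple explanation. Measure $\beta$ along $k$ orthogonal directions. The outcomes single out one direction, which carries a fraction $R^2$ of $\|\beta\|^2$. Now let future regressors avoid that direction and lie in a random subspace of dimension $k(1-R^2)$ containing the rest of $\beta$. The same problem reappears in a lower dimension, and the new outcomes look independent of the old ones. This can continue for
$$p+p(1-R^2)+p(1-R^2)^2+\cdots=p/R^2$$
observations. Our upper bound shows that no mechanism hides the signal for longer.

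Several ingredients have precedents. Feedback that makes outputs white noise is the device of Schalkwijk and Kailath (1966), and it is related to Kyle's (1985) informed trader. One of our lemmas adapts the geometric mean decomposition of Jiang et al. (2005). Quadratic potentials for recursive forecasts go back to Cesa-Bianchi et al. (1996) and Hassibi et al. (1996), and deriving a forecaster from a value function follows Rakhlin et al. (2012). The new steps are the recycling of the unlearned signal into random subspaces and a matrix potential that matches this construction exactly.

Our results are minimax statements. The least favorable regressors are nonstationary and their law depends on $\beta$, so we claim nothing about narrower classes such as short-memory vector autoregressions. We also show, however, that local alternatives can be hidden by a single linear feedback regressor.

Section 2 presents the test and the boundary, and Section 3 contains the proofs. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\preceq$ for the positive semidefinite order. Functions of symmetric matrices act on their eigenvalues.

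## 2 Asymptotic theory

We observe
$$
y_t=z_t^T\theta+x_t^T\beta+\varepsilon_t,\qquad t=1,\dots,n, \tag{2.1}
$$
where $x_t\in\mathbb R^p$ and $z_t=(1,y_{t-1},\dots,y_{t-d})^T$ with $d$ fixed. We test $H_0:\beta=0$. The coefficients $\theta$, the error variance and the law of the regressors are unknown. Let $X$ and $Z$ be the design matrices, $P_Z$ the projection on the columns of $Z$, and $S_n=X^TX/n$.

**Assumption 1.** $p\to\infty$ and $c_n:=p/n\to c\in[0,\infty)$.

**Assumption 2.** For some constant $M$ and a filtration $\{\mathcal F_t\}$, which may depend on $n$:

(a) $x_t$ and $z_t$ are $\mathcal F_{t-1}$-measurable and $\varepsilon_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, the error $\varepsilon_t$ has mean zero, a nonrandom variance $\sigma_n^2>0$, and fourth moment at most $M\sigma_n^4$.

(b) With probability tending to one, the eigenvalues of $Z^TZ/n$ lie in $[1/M,M]$.

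Define the signal-to-noise ratio and the corresponding $R^2$ by
$$
s_n=\beta^TS_n\beta/\sigma_n^2,\qquad R_n^2=s_n/(1+s_n).
$$
We classify alternatives by a constant $\eta\in(0,1]$.

**Assumption 3** (Alignment $\eta$). The coefficient $\beta\neq0$ is nonrandom, and
$$
\operatorname{tr}S_n\le(1+o_{\mathbb P}(1))p,\qquad \beta^TS_n\beta\ge(\eta-o_{\mathbb P}(1))\|\beta\|^2,\qquad \|P_ZX\beta\|=o_{\mathbb P}(\|X\beta\|).
$$

The first condition fixes the scale of the regressors. The second measures how strongly they vary in the direction of $\beta$. The third says that the autoregression does not absorb the signal. We impose no stationarity, mixing or eigenvalue bound on the regressors.

For $0\le c<1$, let
$$
H(c,\eta,u)=\frac1c\log\{(1-c)(1+cu)\}-\log\Big\{\frac{1-c}{2-c}\Big(1+\frac u\eta\Big)\Big\}, \tag{2.2}
$$
where the first term is $u-1$ at $c=0$. For $u\ge1/(1-c)$ we have $\partial_uH=(1+cu)^{-1}-(\eta+u)^{-1}>0$, and $H\to\infty$ as $u\to\infty$. At $u=1/(1-c)$ we have $H\le0$, with equality exactly when $\eta=1$. Hence $H$ has a unique root
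$$u_*(c,\eta)\ge1/(1-c),$$
and this root is continuous in $(c,\eta)$. For $c\ge1$ we set $u_*=\infty$.

### 2.1 Testing the null hypothesis

Let $c<1$ and put $u_n=u_*(c_n,\eta)$. Define
$$
\tau=\frac{u_n}{n\eta},\qquad \mu=\frac{u_n}{n(\eta+u_n)},\qquad a=(2-c_n)\mu,\qquad b=\frac{a}{1-c_n}.
$$
Then $\mu=ab/(a+b)$ and $2\mu\le b\le\tau$. Define $\phi$ by $\phi(0)=0$ and
$$
\phi'(v)=\begin{cases}1/(a+b),&v\le b,\\ 1/v-\mu/v^2,&v\ge b.\end{cases}
$$
This function is increasing, concave and continuously differentiable, and $v\phi'(v)\le1$.

Fix $\vartheta\in(0,1/2]$ and start from $B_0=\phi'(\tau)I_p$. At time $t$, choose measurably a maximizer $V_t$, over $V\succeq0$, of
$$
\operatorname{tr}\phi(V^+)+\log(1+x_t^TVx_t)-\operatorname{tr}(B_{t-1}V),\qquad V^+:=V-\frac{Vx_tx_t^TV}{1+x_t^TVx_t}. \tag{2.3}
$$
This is a concave program. A maximizer exists because $B_{t-1}$ is positive definite and $\phi$ grows logarithmically. Then set
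$$
w_t=\frac1{1+x_t^TV_tx_t},\quad K_t=w_tV_tx_t,\quad C_t=\phi'(V_t^+),\quad B_t=(C_t^{-1}+\vartheta K_tK_t^T)^{-1}.
$$
These quantities depend only on $x_1,\dots,x_t$. For any series $f=(f_t)$, define its recursive forecast errors $\tilde f$ by
$$
\tilde f_t=f_t-x_t^Tm_{t-1},\qquad m_t=m_{t-1}+K_t\tilde f_t,\qquad m_0=0. \tag{2.4}
$$
Let $e=(I-P_Z)y$ be the restricted residuals and $\hat\sigma^2=e^Te/n$. We reject $H_0$ if
$$
T_n:=\sum_{t=1}^nw_t(\hat\sigma^2-\tilde e_t^2)>p^{3/4}\hat\sigma^2\quad\text{and}\quad\operatorname{tr}S_n\le2p. \tag{2.5}
$$

To interpret the recursion, take $\eta=1$, $\|x_t\|^2=p$ and the limiting value $\vartheta=0$. Then $V_t=bx_tx_t^T/p$ solves (2.3) and $K_t=x_t/n$, which is the rule of Widrow and Hoff (1960). The first term in the expansion of its forecast is $n^{-1}\sum_{i<t}x_t^Tx_ie_i$, the weight in the martingale statistic of He et al. (2020).

**Theorem 1** (Size). *Under Assumptions 1 and 2 with $c<1$, the rejection probability of the test (2.5) tends to zero under $H_0$.*

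### 2.2 Power theory and optimality

**Theorem 2** (Power above the boundary). *Let $c<1$ and $u>u_*(c,\eta)$. There is $\vartheta_0=\vartheta_0(c,\eta,u)>0$ such that, for every fixed $\vartheta\in(0,\vartheta_0]$, the power of the test (2.5) tends to one whenever Assumptions 1–3 hold and $\mathbb P(s_n\ge up/n)\to1$.*

For the converse, fix any stable autoregressive coefficient $\theta$ and zero initial values. Call a class of sequences of alternatives *undetectable* if there are null laws $\mathbb P_{0,n}$ with the following property. For every sequence of tests $\varphi_n$, the class contains a sequence $\mathbb P_{1,n}$ such that
$$
\limsup_{n\to\infty}\,(\mathbb E_{1,n}\varphi_n-\mathbb E_{0,n}\varphi_n)\le0 .
$$
We require both sequences to satisfy Assumption 2 with i.i.d. Gaussian errors and the given $\theta$.

**Theorem 3** (No power below the boundary). *Under Assumption 1, let $0<u<u_*(c,\eta)$. The class of alternatives satisfying Assumption 3 and $\mathbb P(s_n\ge up/n)\to1$ is undetectable.*

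Theorems 1–3 identify the boundary; they do not cover the case $u=u_*$. When $p=o(n)$, the boundary equation becomes
$$u_*=1+\log\{(1+u_*/\eta)/2\}.$$
This gives $u_*=1$, $1.86$ and $4.03$, to two decimals, for $\eta=1$, $0.5$ and $0.1$.

**Remark 1** (Alignment above one). For $\eta>1$ and $c<\eta$, the boundary is $R^2=p/(\eta n)$. Indeed, when $\eta=1$ we have $\tau=b$, and the proofs of Theorems 1 and 2 use $p$ only as a bound on $\operatorname{tr}S_n$. They therefore apply to $x_t/\sqrt\eta$ with $p/\eta$ in place of $p$. For the converse, apply Theorem 3 with alignment one in dimension $\lfloor p/\eta\rfloor$, rescale, and append zero regressors.

### 2.3 Free alternatives

Let $F^{S_n}$ be the empirical distribution of the eigenvalues of $S_n$. Let $F^{S_n}(\cdot\,;\beta)$ be the distribution that weights each eigenvalue by the squared coordinate of $\beta/\|\beta\|$ on its eigenvector. He et al. (2020) call $\beta$ free when the difference of these distributions vanishes. We use convergence in probability and the uncentered matrix $S_n$.

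If $\|S_n\|=O_{\mathbb P}(1)$ and $\operatorname{tr}S_n/p\to1$ in probability, comparing first moments shows that a free $\beta$ has alignment one. Since $u_*(c,1)=1/(1-c)$, we obtain the following.

**Corollary 1.** *Suppose Assumptions 1–3 hold with $\eta=1$ and $c<1$, and fix $\epsilon\in(0,1)$. For small $\vartheta$, the test (2.5) is consistent against $R_n^2\ge(1+\epsilon)p/n$. The class with $R_n^2\ge(1-\epsilon)p/n$ is undetectable.*

The corollary also covers regressors with a known nonsingular covariance matrix $\Sigma$. After whitening, every $\beta$ has alignment one, provided that $\operatorname{tr}(\Sigma^{-1}S_n)/p$ and $\beta^TS_n\beta/\beta^T\Sigma\beta$ tend to one in probability.

Alignment one is weaker than freeness. The next theorem shows that the boundary does not move if we require full freeness and a well-behaved spectrum. It involves the spectral dispersion
$$\varpi_n^2=p^{-1}\operatorname{tr}S_n^2-c_n(p^{-1}\operatorname{tr}S_n)^2,$$
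which determines the power in He et al. (2020).

**Theorem 4** (Undetectable free alternatives). *Under Assumption 1, let $0<R^2<\min(c,1)$. The class of alternatives satisfying Assumption 3 with $\eta=1$ and all of the following conditions is undetectable:*

*(i) $R_n^2\to R^2$ and $\sup_v|F^{S_n}(v;\beta)-F^{S_n}(v)|\to0$ in probability;*

*(ii) $\|x_t\|^2=p$ for all $t$, $\|S_n\|$ is bounded, and $\varpi_n$ is bounded away from zero;*

*(iii) if $c<1$, the smallest eigenvalue of $S_n$ is at least $c_n$.*

For local alternatives, including the rate $\sqrt p/n$, a much simpler mechanism suffices. One regressor is a real-time forecast built from the others, as prices are in Martin and Nagel (2022).

**Theorem 5** (One feedback regressor). *Under Assumption 1, let $g_1,\dots,g_n\in\mathbb R^{p-1}$ be nonrandom, with $\max_t|\|g_t\|^2/p-1|\to0$ and $\|\sum_tg_tg_t^T\|=O(n)$. Let $0<s=o(p/n)$, let $\gamma\sim\mathcal N(0,(s/p)I_{p-1})$, and let the errors be i.i.d. $\mathcal N(0,1)$ and independent of $\gamma$.*

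*There are constants $\lambda_t$ with $\max_t|\lambda_t-1|\to0$, a constant $\beta_p$, and a regressor $x_{t,p}$ that is a fixed affine function of $y_1,\dots,y_{t-1}$, with the following property. For $x_t=(\lambda_tg_t^T,x_{t,p})^T$ and $\beta=(\gamma^T,\beta_p)^T$, the data have exactly a null law with error variance $1+s$. Under the joint law, $\beta$ is free, $s_n/s\to1$ in probability, $\|S_n\|=O_{\mathbb P}(1)$, and the three displayed conditions of Assumption 3 hold with $\eta=1$.*

In this random coefficient model, the power of every test equals its rejection probability under a null. The conditions on $g_t$ hold almost surely for an i.i.d. standard Gaussian design with $c>0$.

## 3 Proofs

### 3.1 Proofs of Theorems 1 and 2

The test is unchanged if $\beta$ and $\varepsilon$ are divided by $\sigma_n$ with $X$ and $Z$ held fixed, so we take $\sigma_n=1$. We need one probabilistic inequality.

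**Lemma 1** (Dubins and Savage, 1965). *Let $d_t$ be martingale differences with conditional variances at most $M$, and let $g_t$ be predictable. For all $A,\lambda>0$,*
$$
\mathbb P\Big(\Big|\sum_tg_td_t\Big|\ge A+\lambda\sum_tg_t^2\Big)\le\frac2{1+A\lambda/M}.
$$
*In particular, $|\sum g_td_t|\le\lambda_n\sum g_t^2+O_{\mathbb P}(1/\lambda_n)$ for any nonrandom $\lambda_n>0$.*

The next two lemmas are deterministic. Put
$$
D=\int_a^b\frac{(v-a)(b-v)}{(a+b)v^2}\,dv=-\log(1-c_n)-\frac{2c_n}{2-c_n}.
$$

**Lemma 2** (Rank-one inequality). *For $V\succeq0$, $x\in\mathbb R^p$ and $V^+=V-Vxx^TV/(1+x^TVx)$,*
$$
\operatorname{tr}\phi(V)-\operatorname{tr}\phi(V^+)+\mu\|x\|^2\ge\log(1+x^TVx)-D. \tag{3.1}
$$
*Moreover,*
$$
p\phi(\tau)+np\mu+nD=n\log(1+c_nu_n)\le u_np. \tag{3.2}
$$

*Proof.* By continuity we may take $V$ invertible, so that $(V^+)^{-1}=V^{-1}+xx^T$. The ordered eigenvalues $v_i^+$ of $V^+$ interlace the eigenvalues $v_i$ of $V$. Hence the intervals $(v_i^+,v_i)$ are disjoint. Their union $U$ satisfies
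$$
\operatorname{tr}\phi(V)-\operatorname{tr}\phi(V^+)=\int_U\phi'(v)\,dv,\quad \|x\|^2=\int_U\frac{dv}{v^2},\quad\log(1+x^TVx)=\int_U\frac{dv}v .
$$
The function $\phi'(v)+\mu/v^2-1/v$ vanishes for $v\ge b$ and equals $(v-a)(v-b)/\{(a+b)v^2\}$ for $v\le b$. Its integral over any set is therefore at least $-D$, which proves (3.1).

For (3.2), integration gives $\phi(\tau)=c_n/(2-c_n)+\log(\tau/b)+\mu/\tau$. Since $\mu/\tau+n\mu=1$, the left side of (3.2) equals $p\log(\tau/b)-n\log(1-c_n)$. The equation $H(c_n,\eta,u_n)=0$ says that $c_n\log(\tau/b)=\log\{(1-c_n)(1+c_nu_n)\}$, and (3.2) follows. ∎

Write $\kappa_t=K_t^TC_tK_t$ and $\|f\|_w^2=\sum_tw_tf_t^2$.

**Lemma 3** (Pathwise bounds). *We have $0\le\kappa_t\le1$ and*
$$
(1-\vartheta)\sum_t\kappa_t+\sum_t(w_t-1-\log w_t)\le n\log(1+c_nu_n)-p\tau\phi'(\tau)+n\mu(\operatorname{tr}S_n-p). \tag{3.3}
$$
*Next, apply (2.4) to $f=X\gamma+r$, for any $\gamma\in\mathbb R^p$ and $r\in\mathbb R^n$, and put $\xi_t=x_t^T(\gamma-m_{t-1})$. Then $\tilde f=\xi+r$ and*
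$$
\|\xi\|_w^2\le\phi'(\tau)\|\gamma\|^2+\sum_t(\kappa_tr_t^2-2\zeta_tr_t-\vartheta\zeta_t^2), \tag{3.4}
$$
*where $\zeta_t$ depends only on $\gamma$, $x_1,\dots,x_t$ and $r_1,\dots,r_{t-1}$.*

*Proof.* Since $K_t=V_t^+x_t$ and $v\phi'(v)\le1$, we have $\kappa_t\le x_t^TV_t^+x_t=1-w_t\le1$.

Let $L_t=I-K_tx_t^T$. The derivative of $V\mapsto V^+$ at $V_t$ is $E\mapsto L_tEL_t^T$. So the gradient of (2.3) at $V_t$ is
$$G_t=L_t^TC_tL_t+w_tx_tx_t^T-B_{t-1}.$$
As $V_t$ is a maximizer over the positive semidefinite cone,
$$
G_t\preceq0,\qquad\operatorname{tr}(G_tV_t)=0. \tag{3.5}
$$
Because $L_tV_tL_t^T=V_t^+-K_tK_t^T$, the second relation reads
$$
\kappa_t=\operatorname{tr}(C_tV_t^+)-\operatorname{tr}(B_{t-1}V_t)+1-w_t. \tag{3.6}
$$

Define $\psi(q)=\sup_{v\ge0}\{\phi(v)-qv\}\ge0$ for $q>0$, and $\Psi(B)=\operatorname{tr}\psi(B)$. Concavity gives $\psi(\phi'(v))=\phi(v)-v\phi'(v)$. Hence
$$
\operatorname{tr}(C_tV_t^+)=\operatorname{tr}\phi(V_t^+)-\Psi(C_t),\qquad\Psi(B_0)=p\{\phi(\tau)-\tau\phi'(\tau)\}.
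$$
Jensen's inequality in an eigenbasis of $B_{t-1}$ gives $\operatorname{tr}\phi(V_t)-\operatorname{tr}(B_{t-1}V_t)\le\Psi(B_{t-1})$. Substituting in (3.6) and using (3.1),
$$
\kappa_t+(w_t-1-\log w_t)\le\Psi(B_{t-1})-\Psi(C_t)+\mu\|x_t\|^2+D. \tag{3.7}
$$
For $0<\lambda\le1$, the bound $v\phi'(v)\le1$ gives $\phi(v)\le\phi(\lambda v)-\log\lambda$, and thus $\psi(\lambda q)\le\psi(q)-\log\lambda$. Since $B_t\preceq C_t$, comparing ordered eigenvalues yields
$$
\Psi(B_t)-\Psi(C_t)\le\log\frac{\det C_t}{\det B_t}=\log(1+\vartheta\kappa_t)\le\vartheta\kappa_t .
$$
Summing (3.7) and using $\Psi\ge0$ and (3.2) proves (3.3).

For (3.4), put $q_t=L_t(\gamma-m_{t-1})$, so that $\gamma-m_t=q_t-K_tr_t$. Let $\zeta_t=q_t^TB_tK_t$. The Sherman–Morrison formula gives
$$q_t^TB_tq_t=q_t^TC_tq_t-\vartheta(1+\vartheta\kappa_t)\zeta_t^2,\qquad K_t^TB_tK_t\le\kappa_t.$$
With $W_t=(\gamma-m_t)^TB_t(\gamma-m_t)$, the first relation in (3.5) gives $q_t^TC_tq_t\le W_{t-1}-w_t\xi_t^2$. Therefore
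$$
W_t\le W_{t-1}-w_t\xi_t^2-\vartheta\zeta_t^2-2\zeta_tr_t+\kappa_tr_t^2 .
$$
Summing over $t$ proves (3.4). ∎

Taking $\gamma=0$ in (3.4) shows that the linear map $f\mapsto\tilde f$ is stable:
$$
\|\tilde f\|_w\le\big(1+\sqrt{1+1/\vartheta}\,\big)\|f\|. \tag{3.8}
$$

We now expand $T_n$ under either hypothesis, working on the event $\operatorname{tr}S_n\le2p$. Since $n\mu\le1$ and $(1-w)^2\le2(w-1-\log w)$ on $(0,1]$, inequality (3.3) gives
$$
\sum_t\kappa_t=O(p),\qquad\sum_t(1-w_t)^2=O(p). \tag{3.9}
$$
Define $\delta$ by $Z\delta=P_Z(X\beta+\varepsilon)$. Let $\xi$ be as in Lemma 3 with $\gamma=\beta$ and $r=\varepsilon$. Let $\tilde Z$, with rows $\tilde z_t^T$, result from applying (2.4) to each column of $Z$. Then $\tilde e=\varepsilon+\xi-\tilde Z\delta$. With $\bar w=n^{-1}\sum w_t$,
$$
\begin{aligned}
T_n={}&\sum_t(\bar w-w_t)\varepsilon_t^2+\bar w\big(ns_n+2\varepsilon^TX\beta-\|Z\delta\|^2\big)\\
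&-\|\xi-\tilde Z\delta\|_w^2-2\sum_tw_t\xi_t\varepsilon_t+2\delta^T\sum_tw_t\tilde z_t\varepsilon_t .
\end{aligned} \tag{3.10}
$$

The variables $w_t,\kappa_t,\xi_t,\zeta_t,\tilde z_t$ are predictable. The first sum in (3.10) equals
$$\sum_t(1-w_t)(\varepsilon_t^2-1)-(1-\bar w)\sum_t(\varepsilon_t^2-1).$$
By (3.9) we have $1-\bar w=O(\sqrt{p/n})$, so Lemma 1 shows that this sum is $O_{\mathbb P}(\sqrt p)$. Lemma 1 also gives
$$
|\varepsilon^TX\beta|\le\frac{ns_n}{\sqrt p}+O_{\mathbb P}(\sqrt p),\qquad\Big|\sum_tw_t\xi_t\varepsilon_t\Big|\le\frac{\|\xi\|_w^2}{\sqrt p}+O_{\mathbb P}(\sqrt p).
$$
By Lemma 1, (3.8) and Assumption 2(b), both $Z^T\varepsilon$ and $\sum w_t\tilde z_t\varepsilon_t$ are $O_{\mathbb P}(\sqrt n)$. Consequently $\|Z\delta\|\le\|P_ZX\beta\|+O_{\mathbb P}(1)$, and the last term of (3.10) is $O_{\mathbb P}(\|Z\delta\|)$. Finally, $\|\tilde Z\delta\|_w=O(\|Z\delta\|)$ by (3.8).

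*Proof of Theorem 1.* Under $H_0$ we have $\|Z\delta\|=O_{\mathbb P}(1)$, so $\|\xi-\tilde Z\delta\|_w^2\ge\frac12\|\xi\|_w^2-O_{\mathbb P}(1)$. On the event $\operatorname{tr}S_n\le2p$,
$$
T_n\le O_{\mathbb P}(\sqrt p)-\big(\tfrac12-2p^{-1/2}\big)\|\xi\|_w^2\le O_{\mathbb P}(\sqrt p).
$$
Since $\hat\sigma^2\to1$ in probability, the rejection probability tends to zero. ∎

*Proof of Theorem 2.* By (3.4), (3.9) and Lemma 1,
$$
\|\xi\|_w^2\le\phi'(\tau)\|\beta\|^2+\sum_t\kappa_t+O_{\mathbb P}(\sqrt p).
$$
We have $\|\beta\|^2\le(1+o_{\mathbb P}(1))s_n/\eta$ and $\phi'(\tau)=O(n)$, and $ns_n\ge up$ with probability tending to one. Thus $\|\xi\|_w^2=O_{\mathbb P}(ns_n)$, while $\|Z\delta\|^2=o_{\mathbb P}(ns_n)$. Hence (3.10) gives
$$
T_n\ge g(s_n)-o_{\mathbb P}(ns_n),\qquad g(s):=s\Big(\sum_tw_t-\frac{\phi'(\tau)}\eta\Big)-\sum_t\kappa_t. \tag{3.11}
$$

Write $u_*=u_*(c,\eta)$. Choose $\epsilon>0$ with $(1+\epsilon)u_*<u$ and $\epsilon\le\eta/(\eta+u_*)$. Put $s_*=c_nu_n=p\tau\eta$ and $s'=(1+\epsilon)s_*$. By (3.3), $\sum\kappa_t\le3u_*p$ with probability tending to one. Applying (3.3) again,
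$$
g(s')\ge\sum_t\{(1+s')w_t-1-\log w_t\}-n\log(1+s_*)-\epsilon p\tau\phi'(\tau)-3\vartheta u_*p-o_{\mathbb P}(p).
$$
Each summand is at least $\log(1+s')$. Since $s_*/(1+s_*)\ge c_n$,
$$
n\log\frac{1+s'}{1+s_*}\ge n\log(1+\epsilon c_n)\ge\Big(\epsilon-\frac{\epsilon^2}2\Big)p .
$$
Also $\tau\phi'(\tau)=1-\eta/(\eta+u_n)$. It follows that
$$
\frac{g(s')}p\ge\frac{\epsilon\eta}{\eta+u_*}-\frac{\epsilon^2}2-3\vartheta u_*-o_{\mathbb P}(1)\ge\frac{\epsilon^2}4-o_{\mathbb P}(1)
$$
whenever $\vartheta\le\vartheta_0:=\epsilon^2/(12u_*)$.

The ratio $g(s)/s$ is nondecreasing, and $s_n\ge s'$ with probability tending to one. So (3.11) shows that $T_n/(ns_n)$ exceeds a positive constant with probability tending to one. Finally, $\hat\sigma^2=O_{\mathbb P}(1+s_n)$, and $ns_n/(1+s_n)\ge up/(1+uc_n)$ when $s_n\ge uc_n$. Therefore $T_n/(p^{3/4}\hat\sigma^2)\to\infty$ in probability. ∎

### 3.2 Masked designs

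From here on, $a,b,\tau$ are free parameters of the construction, $s>0$ is a signal level, and the errors are i.i.d. $\mathcal N(0,1)$.

Let $\gamma\sim\mathcal N(0,V_0)$ in $\mathbb R^k$. Consider outputs $Y_i=r_i^T\gamma+\varepsilon_i$, $i\le N$, where each row $r_i$ is a function of the earlier outputs. Given the first $i$ outputs, $\gamma$ is $\mathcal N(m_i,V_i)$ with $V_i^{-1}=V_0^{-1}+\sum_{l\le i}r_lr_l^T$. Call the rows a *masking scheme with floor $a$* if
$$
r_i^Tm_{i-1}=0\ \text{ and }\ r_i^TV_{i-1}r_i=s\ \text{ for all } i,\qquad V_N\succeq aI.
$$
Such a scheme has four properties.

**(M1)** The outputs are i.i.d. $\mathcal N(0,1+s)$.

**(M2)** $\sum_i\|r_i\|^2\le k/a-\operatorname{tr}V_0^{-1}$.

**(M3)** For $N'\le N$, the sum $\sum_{i\le N'}(r_i^T\gamma)^2$ has mean $N's$ and variance at most $2N's^2+4N's$.

**(M4)** Given $\gamma$ and the outputs, one can draw a vector $\bar\gamma$ such that $\gamma-\bar\gamma\sim\mathcal N(0,aI)$ is independent of $(\bar\gamma,Y_1,\dots,Y_N)$.

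The first two are immediate. For (M3), note that $r_l^T\gamma$ is $\mathcal N(0,s)$ given the first $l-1$ outputs. For $i<l$, conditional normality then gives
$$\operatorname{cov}\{(r_i^T\gamma)^2,(r_l^T\gamma)^2\}=2\,\mathbb E(r_i^TV_{l-1}r_l)^2.$$
These covariances sum over $i<l$ to at most $2s$, because $\sum_{i<l}r_ir_i^T\preceq V_{l-1}^{-1}$. For (M4), represent the posterior as the sum of independent $\mathcal N(m_N,V_N-aI)$ and $\mathcal N(0,aI)$ vectors. Draw $\bar\gamma$ from the conditional law of the first given that the sum equals $\gamma$.

The next lemma says that a scheme can use almost all of the variance above the floor.

**Lemma 4** (Long masking schemes). *Let $aI\preceq V_0\preceq\tau I$, and put*
$$
\ell_0=\frac{\log\det(V_0/a)}{\log(1+s)},\qquad L=\frac{\log(\tau/a)}{\log(1+s)}.
$$
*If $\ell_0\ge k+L$, there is a masking scheme with floor $a$ of any length $N\le\ell_0-2L-2$.*

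*Proof.* Let $\mathcal N(m,V)$ be the current posterior. Put
$$\rho=\frac{s}{1+s},\qquad P=I-aV^{-1},\qquad \nu=\operatorname{rank}P,\qquad \ell=\frac{\log\det(V/a)}{\log(1+s)}.$$
Admissible rows have the form $r=\sqrt s\,V^{-1/2}\omega$, where $\omega$ is a unit vector orthogonal to $V^{-1/2}m$. Such a row lowers $\ell$ by one and replaces $V-aI$ by $V^{1/2}(P-\rho\omega\omega^T)V^{1/2}$.

Let $\Omega$ be the set of admissible $\omega$ in the range of $P$, and let $q(\omega)=\rho\,\omega^TP^\dagger\omega$, with $P^\dagger$ the pseudoinverse. For $\omega\in\Omega$, the floor is preserved if $q(\omega)\le1$. The rank $\nu$ falls by one if $q(\omega)=1$ and is unchanged if $q(\omega)<1$.

We maintain the invariant $\ell-\nu\ge L-1$, which holds initially. Suppose $\nu\ge3$, so that $\Omega$ is connected. The two largest eigenvalues of $V/a$ are at least $1+s$, since otherwise $\ell<L+\nu-1$. The span of the corresponding eigenvectors meets $\Omega$, so $q\le1$ somewhere on $\Omega$. By connectedness, one of the following cases applies.

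1. Some $\omega\in\Omega$ has $q(\omega)=1$. Use it. Then $\ell-\nu$ is unchanged.
2. We have $q<1$ on $\Omega$ and $\ell-\nu\ge L$. Use any $\omega\in\Omega$. The invariant survives.
3. We have $q<1$ on $\Omega$ and $\ell-\nu<L$. Then at least $\nu-1$ eigenvalues of $P$ exceed $\rho$. In the span of their eigenvectors choose $\nu-2$ orthonormal vectors $\omega_i$ orthogonal to $V^{-1/2}m$. Use all the rows $\sqrt s\,V^{-1/2}\omega_i$ and stop. These rows are $V$-orthogonal, so each remains admissible after the earlier ones are observed. The floor is preserved because $\rho\sum\omega_i\omega_i^T\preceq P$.

If we stop in case 3, the number of rows is $\ell_0-\ell+\nu-2>\ell_0-L-2$. Otherwise we stop when $\nu\le2$. Then $\ell\le2L$, and there are at least $\ell_0-2L$ rows. The choices can be made measurably, and we keep the first $N$ rows. ∎

We now chain a fixed number $J$ of schemes. Let $a\le\min(b,\tau)$. Round $j$ uses $d_j$ recycled dimensions and $f_j$ fresh ones; put $k_j=d_j+f_j$. Choose mutually orthogonal coordinate subspaces $F_0,U_1,\dots,U_J$ of $\mathbb R^p$, of dimensions $k_0,f_1,\dots,f_J$. We require two conditions.

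**(C1)** For each $j$ there is a masking scheme with floor $a$ for the covariance $\operatorname{diag}(bI_{d_j},\tau I_{f_j})$, and the lengths of these schemes sum to at least $n$.

**(C2)** For each $j$, either $d_j=0$, or $k_{j-1}\to\infty$ and $\limsup bd_j/(ak_{j-1})<1$.

Given $\beta$, let $v_0$ be its projection on $F_0$. Round $j$ starts from a subspace $F_{j-1}$ and a vector $v_{j-1}\in F_{j-1}$, and has four steps.

1. Draw an independent $\gamma_j^\circ\sim\mathcal N(0,bI_{d_j})$. If $\|\gamma_j^\circ\|\le\|v_{j-1}\|$, draw an orthonormal $d_j$-frame $Q_j^\circ$ in $F_{j-1}$ uniformly, subject to $(Q_j^\circ)^Tv_{j-1}=\gamma_j^\circ$. Otherwise record a *failure* and draw the frame uniformly without this constraint.
2. Append the coordinate basis of $U_j$ to $Q_j^\circ$, giving $Q_j$. Append the coordinates of $\beta$ in $U_j$ to $\gamma_j^\circ$, giving $\gamma_j$.
3. Run the $j$th scheme with coefficient $\gamma_j$. Each row $r$ produces the regressor $x=Q_jr$ and the output $Y=r^T\gamma_j+\varepsilon$.
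4. Draw $\bar\gamma_j$ as in (M4), and let $\Pi_j$ project on a hyperplane of $\mathbb R^{k_j}$ orthogonal to $\bar\gamma_j$, chosen as a function of $\bar\gamma_j$. Let $F_j$ be the range of $Q_j\Pi_j$, and put $v_j=Q_j\Pi_j\gamma_j$.

By (C2), $d_j<\dim F_{j-1}$ for large $n$ whenever $d_j>0$. The constrained frames in step 1 then form a single nonempty orbit of the orthogonal maps of $F_{j-1}$ that fix $v_{j-1}$. "Uniformly" refers to the invariant law on this orbit.

Keep the first $n$ observations, and multiply each triple $(x_t,\varepsilon_t,Y_t)$ by an independent random sign. Generate $y_t$ from (2.1). For fixed $\beta$, the regressor $x_t$ depends only on earlier errors and auxiliary randomness, so Assumption 2(a) holds. Call this law $\mathbb P_\beta$.

**Lemma 5** (Recycling). *Suppose that (C1) and (C2) hold, $s$ is bounded and $ns\to\infty$. Let $\beta\sim\mathcal N(0,\tau I_p)$. Then the law of the data is within total variation $o(1)$ of a null law with i.i.d. $\mathcal N(0,1+s)$ errors. Under the joint law, Assumption 2(b) holds and*
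$$
\|X\beta\|^2=ns(1+o_{\mathbb P}(1)),\qquad\|P_ZX\beta\|=o_{\mathbb P}(\|X\beta\|).
$$

*Proof.* First ignore the signs. Let $\mathcal H_j$ be generated by the frames $Q_i$, the outputs and the vectors $\bar\gamma_i$ of rounds $i\le j$. We claim that, given $\mathcal H_j$, the vector $v_j$ is centered isotropic Gaussian in $F_j$. Its variance per coordinate is $\tau$ for $j=0$ and $a$ for $j\ge1$.

The claim is clear for $j=0$. Assume it for $j-1$, and let $\mathcal B_j$ collect $\gamma_j$, $\bar\gamma_j$ and the outputs of round $j$. These are built from new randomness and unused coordinates of $\beta$, so $\mathcal B_j$ is independent of $(\mathcal H_{j-1},v_{j-1})$.

Given $(\mathcal H_{j-1},\mathcal B_j)$, the vector $v_{j-1}$ is therefore spherically symmetric in $F_{j-1}$. Step 1 is equivariant under orthogonal maps of $F_{j-1}$, whether or not it fails. Hence $Q_j^\circ$ is conditionally a uniform frame in $F_{j-1}$. Its conditional law does not involve $\mathcal B_j$, so
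$$
\mathcal B_j\ \text{ is independent of }\ (\mathcal H_{j-1},Q_j). \tag{3.12}
$$
By (M4), $\gamma_j-\bar\gamma_j$ is then $\mathcal N(0,aI)$ and independent of $\mathcal H_j$. Since $v_j=Q_j\Pi_j(\gamma_j-\bar\gamma_j)$, the claim follows.

By (3.12) and (M1), $Y_t$ is $\mathcal N(0,1+s)$ and independent of $(x_1,\dots,x_t,Y_1,\dots,Y_{t-1})$. The signs preserve this property. So the regressors, together with the autoregression driven by $Y_t$, have exactly a null law.

The claim, (C2) and the law of large numbers for chi-squared variables show that the probability of a failure tends to zero. Without a failure, induction gives that $Q_j^T\beta=\gamma_j$ and that $v_j$ is the projection of $\beta$ on $F_j$. Then $Y_t=x_t^T\beta+\varepsilon_t$ for all $t$. This proves the total variation bound, and (M3) gives the statement on $\|X\beta\|^2$.

A stable Gaussian autoregression satisfies Assumption 2(b) and $\max_t\|z_t\|^2=o_{\mathbb P}(n)$. Both facts transfer to our model by the total variation bound. Conditionally on $\beta$ and all unsigned variables, $z_t$ depends only on the signs before time $t$. Thus each coordinate of $Z^TX\beta/(\sqrt n\|X\beta\|)$ is a martingale transform of the signs, with quadratic variation at most $\max_t\|z_t\|^2/n$. It tends to zero in probability by Lemma 1, which proves the last statement. ∎

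It remains to pass from random to fixed coefficients.

**Lemma 6.** *In the setting of Lemma 5, let $\mathcal E_n$ be events determined by $\beta$ and the data, with joint probability tending to one. For any tests $\varphi_n$ there are nonrandom $\beta_n$ such that $\mathbb P_{\beta_n}(\mathcal E_n)\to1$ and $\mathbb E_{\beta_n}\varphi_n\le\mathbb E_0\varphi_n+o(1)$, where $\mathbb E_0$ refers to the null law of Lemma 5.*

*Proof.* By Markov's inequality, $\mathbb P_\beta(\mathcal E_n)\to1$ uniformly on a set of $\beta$ whose prior probability tends to one. By Lemma 5, the average of $\mathbb E_\beta\varphi_n$ over this set is at most $\mathbb E_0\varphi_n+o(1)$. Choose a point of the set at which the power does not exceed that average. ∎

Finitely many $o_{\mathbb P}(1)$ statements can be collected in one such event by letting their tolerances decrease slowly. It therefore suffices to verify the conditions of Theorems 3 and 4 under the joint law.

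### 3.3 Proof of Theorem 3

First let $c<1$ and $\eta<1$. Increasing $u$ shrinks the class, so we may assume $1/(1-c)<u<u_*(c,\eta)$. Put
$$
s=\frac{up}{n},\qquad\tau=\frac{u}{n\eta},\qquad\Lambda(\alpha)=\frac{1-\alpha}{2-\alpha}\Big(1+\frac u\eta\Big).
$$
We have $\Lambda(c)>1$ and $H(c,\eta,u)<0$. By continuity there are $c<\alpha<\alpha'<1$ such that $\Lambda(\alpha)>1$ and
$$
\Gamma:=\log\Lambda(\alpha)-\frac{\log(1-\alpha)}{\alpha'}\ >\ \Gamma_0:=\frac{\log(1+cu)}c,
$$
where $\Gamma_0=u$ if $c=0$. Fix $J$ so large that $J\Gamma/(J+1/\alpha')>\Gamma_0$, and set
$$
b=\frac\tau{\Lambda(\alpha)},\qquad a=(1-\alpha)b,\qquad f=\Big\lfloor\frac p{J+1/\alpha'}\Big\rfloor,\qquad k=\lfloor f/\alpha'\rfloor .
$$
Use $k_0=k$, and $f_j=f$ and $d_j=k-f$ in every round. The subspaces fit, since $k+Jf\le p$. Condition (C2) holds because $b(k-f)/(ak)\to(1-\alpha')/(1-\alpha)<1$.

To verify (C1), apply Lemma 4 to $V_0=\operatorname{diag}(bI_{k-f},\tau I_f)$. Here
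$$
\ell_0\log(1+s)=k\log(b/a)+f\log(\tau/b)=f\Gamma(1+o(1)),\qquad L=o(\ell_0).
$$
Since $\log(1+s)\to c\Gamma_0<\alpha'\Gamma$, we have $\liminf\ell_0/k>1$, so the lemma applies for large $n$. Each round can have $\ell_0(1+o(1))$ rows, and
$$
\frac{J\ell_0}n\to\frac{J}{J+1/\alpha'}\cdot\frac\Gamma{\Gamma_0}>1 .
$$
This proves (C1).

By (M2) and $\alpha k\le f$, the squared norms of the rows in one round sum to at most
$$
k\Big(\frac1a-\frac1b\Big)+f\Big(\frac1b-\frac1\tau\Big)\le f\Big\{\frac{2-\alpha}{(1-\alpha)b}-\frac1\tau\Big\}=\frac{fu}{\eta\tau}=fn .
$$
Hence $\operatorname{tr}S_n\le Jf\le p$. Also $\|\beta\|^2=(1+o_{\mathbb P}(1))s/\eta$, while Lemma 5 gives $s_n=(1+o_{\mathbb P}(1))s$ and the orthogonality condition. So the conditions of Assumption 3 hold. Running the construction with a slightly larger $u$ ensures $\mathbb P(s_n\ge up/n)\to1$, and Lemma 6 completes this case.

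Next let $c<1$ and $\eta=1$. For $\lambda<1$, apply the first case in dimension $\lfloor\lambda p\rfloor$ with alignment $\lambda$. Divide the regressors by $\sqrt\lambda$, multiply the coefficients by $\sqrt\lambda$, and append zeros to both. The result satisfies Assumption 3 with alignment one in dimension $p$. This covers every $u<\lambda u_*(\lambda c,\lambda)$, and this bound tends to $u_*(c,1)$ as $\lambda\uparrow1$.

Finally let $c\ge1$. Apply the previous cases in dimension $\lfloor c'n\rfloor$ with $c'<1$, and append zeros. This covers every fixed signal level below $c'u_*(c',\eta)\ge c'/(1-c')$, which is unbounded as $c'\uparrow1$. ∎

### 3.4 Proof of Theorem 4

Let $s=R^2/(1-R^2)$, $b=\tau=s/p$ and $a=\tau/(1+s)$. For the covariance $\tau I_k$, the $k$ coordinate vectors multiplied by $\sqrt p$ form a masking scheme with floor $a$.

If $c<1$, put $c'=c$ and $k_1=p$. Otherwise choose $c'\in(R^2,1)$ and put $k_1=\lfloor c'n\rfloor$. Fix $\alpha\in(R^2,c')$ and let $k_j=\lfloor k_1(1-\alpha)^{j-1}\rfloor$. The first round uses only fresh dimensions, with $k_0=0$, and later rounds use only recycled ones. Condition (C2) holds because $(1-\alpha)(1+s)<1$. Condition (C1) holds for a large fixed $J$ because $c'/\alpha>1$.

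Every regressor has $\|x_t\|^2=p$, and $\|\beta\|^2\to s$ in probability. Lemma 5 therefore gives $R_n^2\to R^2$ and the conditions of Assumption 3 with $\eta=1$.

Let $E_j$ be the span of the regressors retained from round $j$. These spaces are nested and
$$
S_n=c_n\sum_{j=1}^JP_{E_j}.
$$
Hence $\|S_n\|\le Jc_n$. If $c<1$, then $E_1=\mathbb R^p$, which gives (iii). Since $S_n$ has rank $k_1$ and trace $p$,
$$\varpi_n^2\ge p/k_1-c_n\to c/c'-c>0.$$
This proves (ii).

For any $v\ge0$, the spectral projection of $S_n$ on $(v,\infty)$ is zero or one of the $P_{E_j}$. Without a failure, $\|P_{E_j}\beta\|^2$ is the sum of squares of $\dim E_j$ fixed coordinates of $\gamma_j\sim\mathcal N(0,\tau I)$. Thus
$$
\frac{\|P_{E_j}\beta\|^2}{\|\beta\|^2}=\frac{\dim E_j}p+o_{\mathbb P}(1),\qquad j\le J,
$$
which proves (i). Lemma 6 completes the proof. ∎

### 3.5 Proof of Theorem 5

Put $\tau=s/p$, so that $n\tau\to0$. Starting from $V_0=\tau I$, define $\lambda_t>0$ and $V_t$ by
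$$
\lambda_t^2g_t^TV_{t-1}g_t=s,\qquad V_t^{-1}=V_{t-1}^{-1}+\lambda_t^2g_tg_t^T .
$$
If $\lambda_i^2\le2$ for all $i<t$, then $\|V_{t-1}/\tau-I\|=O(n\tau)$ and hence $\lambda_t=1+o(1)$. By induction both statements hold uniformly in $t$.

Let $m_t$ be the posterior mean of $\gamma$ given the latent series $\lambda_ig_i^T\gamma+\varepsilon_i$, $i\le t$. Write $h_t=\lambda_tg_t^Tm_{t-1}$ for its one-step forecast. The innovations
$$
Y_t=\lambda_tg_t^T\gamma-h_t+\varepsilon_t
$$
are i.i.d. $\mathcal N(0,1+s)$, and $m_t=m_{t-1}+\lambda_tV_tg_tY_t$. Define
$$
\beta_p^2=\frac1n\sum_t\mathbb Eh_t^2=\frac1n\sum_t\lambda_t^2g_t^T(\tau I-V_{t-1})g_t=o(s),
$$
and put $x_{t,p}=-h_t/\beta_p$, or $x_{t,p}=0$ if $\beta_p=0$. Then $y_t-z_t^T\theta=Y_t$. So $x_{t,p}$ is affine in past responses, and the data have exactly a null law. The last regressor has expected mean square at most one. This gives $\|S_n\|=O_{\mathbb P}(1)$ and $\operatorname{tr}S_n/p\to1$ in probability.

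Write $\gamma=m_n+V_n^{1/2}\omega$, where $\omega$ is standard normal and independent of the data. Append one more independent standard normal coordinate to $\omega$, multiply by $\sqrt\tau$, and call the result $\beta^\circ$. Since $\mathbb E\|m_n\|^2=\operatorname{tr}(\tau I-V_n)=o(s)$, we have
$$\|\beta-\beta^\circ\|^2=o_{\mathbb P}(s).$$

Given the data, the coordinates of $\beta^\circ$ in an eigenbasis of $S_n$ are i.i.d. $\mathcal N(0,\tau)$. Kolmogorov's maximal inequality shows that $\sup_v|F^{S_n}(v;\beta^\circ)-F^{S_n}(v)|\to0$ in probability. Chebyshev's inequality gives $(\beta^\circ)^TS_n\beta^\circ=s(1+o_{\mathbb P}(1))$. The conditional mean of $\|P_ZX\beta^\circ\|^2$ is at most $(d+1)n\tau\|S_n\|=o_{\mathbb P}(ns)$. Because $\|S_n\|=O_{\mathbb P}(1)$, all three conclusions carry over from $\beta^\circ$ to $\beta$. ∎
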